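\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{dfn}{Definition}

\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\df}{\mathrm d}
\newcommand{\prt}{\partial}
\newcommand{\dif}{\mathrm D}
\newcommand{\one}{\mathbf 1}
\let\leq\leqslant
\let\geq\geqslant

\title{Second derivative of the log-likelihood for a scalar SDE
with additive L\'evy noise:\\ a proof by adding one jump}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\itshape We give a short, self-contained proof of Ivanenko's theorem on the
scalar equation $\df X_t=a_\theta(X_t)\df t+\df Z_t$. The drift is of class
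$C^{3,2}$ and satisfies growth bounds. The pure jump L\'evy process $Z$ has a
moment of order greater than two and sufficiently many small jumps, with a
regular L\'evy density near zero. The theorem says that the transition density
has a jointly continuous second derivative in $\theta$, equal to the density
times the bridge expectation of a Malliavin weight. We use the Mecke formula to
add one jump, which joins the solution starting at $x$ to the solution ending
at $y$. This gives one explicit formula for the density and the bridge, and the
density can be differentiated under the expectation sign.

\medskip
Key words: likelihood function, L\'evy driven SDE, Mecke formula, Markov bridge.}

\section*{Introduction}

The noise in our model is a real L\'evy process
\[
Z_t=ct+\int_0^t\!\int_{|u|>1}u\,\nu(\df s,\df u)
      +\int_0^t\!\int_{|u|\leq1}u\,\tilde\nu(\df s,\df u),
\]
built from a Poisson point measure $\nu$ of intensity $\df s\,\mu(\df u)$ and
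its compensated version $\tilde\nu$. We keep the conditions of \cite{Iv} on the
L\'evy measure $\mu$:
\begin{itemize}
\item[\textbf{H.} (i)] $\int_{|u|\geq1}|u|^{2+\kappa}\mu(\df u)<\infty$ for some
$\kappa>0$;
\item[(ii)] on some interval $[-u_0,u_0]$ the measure $\mu$ has a positive
density $\sigma\in C^2([-u_0,0)\cup(0,u_0])$;
\item[(iii)] $|\sigma'(u)|\leq C_0|u|^{-1}\sigma(u)$ and
$|\sigma''(u)|\leq C_0u^{-2}\sigma(u)$ for $0<|u|\leq u_0$;
\item[(iv)] $\mu(\{|u|\geq\eps\})/\log(1/\eps)\to\infty$ as $\eps\to0$.
\end{itemize}
The observed process solves
\begin{equation}\label{sde}
\df X_t=a_\theta(X_t)\,\df t+\df Z_t ,
\end{equation}
with a parameter $\theta$ from an open interval $\Theta$.

Ivanenko and Kulik \cite{IK} showed that, for a sufficiently regular drift, $X$
has a transition density $p_t^\theta(x,y)$, and they expressed
$\prt_\theta\log p_t^\theta$ as a bridge expectation. Ivanenko
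\cite[Theorem 1]{Iv} gave the corresponding result for the second derivative,
which is used in \cite{LAN} to prove local asymptotic normality. His argument
rests on the first order theorem of \cite{IK} and on the calculus built there:
quasi-invariance of the Poisson measure, a closed derivative and its adjoint,
and $L_2$-differentiability of solutions. It also uses the construction of
bridges in \cite{CU}. The existence of the second derivative is obtained in
\cite{Iv} by differentiating a bridge expectation with the bridge held fixed.
That step has to be replaced, because the bridge depends on $\theta$.

Our aim is to prove the whole theorem without these tools. Run \eqref{sde}
forward from $X_0=x$ and, with the same noise, backward from $Y_t=y$. An extra
jump at time $s$ brings $X$ to $y$ exactly when its size is $Y_s-X_s$. The Mecke
formula turns this observation into the identity
\begin{equation}\label{density}
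p_t^\theta(x,y)=\E\int_0^t h(Y_s-X_s)\,\prt_yY_s\,\df s ,
\end{equation}
where $h\geq0$ is an explicit random $C^2$ function which does not depend on
$x,y,\theta$. The regularity of the density then follows by dominated
convergence, and the same integrand defines the bridge. Integration by parts is
needed only to recognize the weight of \cite{Iv}, and it too follows from the
Mecke formula in a few lines.

The use of a single jump has precedents. Nourdin and Simon \cite{NS} obtain
absolute continuity from one well chosen jump, and Fournier \cite{Fo} obtains
smoothness in the space variable. Adding a point and differentiating in its
position is the lent particle method of Bouleau and Denis \cite{BD}. The preprint
\cite{Ha} proves Harnack inequalities by using the Mecke formula to shift one
jump so that two solutions meet. Integration by parts in the jump sizes goes
back to Bismut (see \cite{BGJ}), and the closing computation \eqref{test} is the
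one in \cite{Iv,IK}. Our contribution is the proof through
Proposition~\ref{key}; no result of the papers just mentioned is assumed.

\section{Main results}

Let $\P_x^\theta$ be the law of the solution to \eqref{sde} with $X_0=x$, and
let $\E_x^\theta$ be its expectation. When $p_t^\theta(x,y)>0$, the
\emph{bridge} from $x$ to $y$ is the weak limit in $\mathbb D([0,t])$
\begin{equation}\label{bridge}
\P_{x,y}^{t,\theta}=\lim_{\eps\to0}
\P_x^\theta\bigl(\,\cdot\bigm||X_t-y|\leq\eps\bigr),
\end{equation}
with expectation $\E_{x,y}^{t,\theta}$. The weights $\Xi_t^1$ and $\Xi_t^2$ are
those of \cite[(19), (21)]{Iv}; they are defined in \eqref{Xi} below. Put
\[
g_t^\theta(x,y)=\E_{x,y}^{t,\theta}\Xi_t^1,\qquad
G_t^\theta(x,y)=\E_{x,y}^{t,\theta}\Xi_t^2
\qquad\text{if }p_t^\theta(x,y)>0,
\]
and let both functions be zero elsewhere. We write
$a\in C^{3,2}(\R\times\Theta)$ if the derivatives $\prt_x^i\prt_\theta^ja$ exist
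and are continuous for $i\leq3$, $j\leq2$. The letter $C$ stands for nonrandom
constants.

\begin{thm}\label{main}
Assume \textbf{H}. Suppose that $a\in C^{3,2}(\R\times\Theta)$, that
$\prt_xa$, $\prt^2_{xx}a$, $\prt^2_{x\theta}a$, $\prt^3_{xxx}a$,
$\prt^3_{xx\theta}a$, $\prt^3_{x\theta\theta}a$ are bounded, and that
\begin{equation}\label{growth}
|a_\theta(x)|+|\prt_\theta a_\theta(x)|+|\prt^2_{\theta\theta}a_\theta(x)|
\leq C(1+|x|),\qquad x\in\R,\ \theta\in\Theta .
\end{equation}
Then $X$ has a transition density such that $p_t^\theta(x,y)$,
$\prt_\theta p_t^\theta(x,y)$ and $\prt^2_{\theta\theta}p_t^\theta(x,y)$ exist
and are continuous in $(t,x,y,\theta)\in(0,\infty)\times\R\times\R\times\Theta$.
Wherever the density is positive, the bridge \eqref{bridge} exists and
$\Xi_t^1,\Xi_t^2$ are integrable with respect to it. At every point
$(t,x,y,\theta)$,
\begin{equation}\label{rep}
\prt_\theta p_t^\theta(x,y)=g_t^\theta(x,y)\,p_t^\theta(x,y),\qquad
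\prt^2_{\theta\theta}p_t^\theta(x,y)=G_t^\theta(x,y)\,p_t^\theta(x,y).
\end{equation}
\end{thm}

The bound on $\prt^4_{xxx\theta}a$ assumed in \cite{Iv} is not needed.

\begin{rem}
On the open set where $p_t^\theta(x,y)>0$, formula \eqref{rep} gives
$g_t^\theta=\prt_\theta\log p_t^\theta$ and
$G_t^\theta=\prt^2_{\theta\theta}\log p_t^\theta+(g_t^\theta)^2$. Thus
\[
\prt^2_{\theta\theta}\log p_t^\theta(x,y)
=\E_{x,y}^{t,\theta}\Xi_t^2-\bigl(\E_{x,y}^{t,\theta}\Xi_t^1\bigr)^2 .
\]
\end{rem}

\begin{rem}\label{moments}
Under the same assumptions, for $t>0$ and $1\leq\gamma<1+\kappa/2$,
\[
\E_x^\theta\bigl|\prt_\theta g_t^\theta(x,X_t)\bigr|^\gamma
\leq C(1+|x|)^{2\gamma},
\]
with $C$ independent of $x$ and $\theta$. The exponent $2\gamma$ cannot be
lowered in general; in \cite[Remark 2]{Iv} it is printed as $\gamma$.
\end{rem}

\section{Proof of Theorem \ref{main}}

A sum $\sum$ without limits runs over the atoms $(s,u)$ of $\nu$ with $s\leq t$.
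Let $\nu^{s,u}$ be $\nu$ with an atom added at $(s,u)$. For a functional
$F=F(\nu)$ put $F^{s,u}=F(\nu^{s,u})$ and $F^{s,0}=F$. The \emph{Mecke formula}
\cite[Theorem 4.1]{LP} states that
\begin{equation}\label{mecke}
\E\sum\psi(s,u,\nu)=\E\int_0^t\!\int_\R\psi(s,u,\nu^{s,u})\,\mu(\df u)\,\df s
\end{equation}
for measurable $\psi\geq0$, and hence for signed $\psi$ when either side is
finite for $|\psi|$.

We also use two basic facts about L\'evy processes
\cite[Theorems 19.2, 25.3, 25.18]{Sa}. First, the compensated integrals that
define them are the a.s.\ limits, locally uniform in time, of the integrals over
$\{|u|>\eps\}$. We always take these versions. Adding an atom does not affect
the convergence, and $Z^{s,u}=Z+u\one_{[s,\infty)}$. Second, the supremum of the
modulus of a L\'evy process on a bounded interval is in $L_q$ if its L\'evy
measure integrates $|u|^q\one_{|u|>1}$. This applies to $Z$ with $q=2+\kappa$,
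and to processes with bounded jumps with every $q<\infty$.

Our first lemma is deterministic. Let $B$ be the Banach space of c\`adl\`ag
functions on $[0,T]$ with the supremum norm, and put $\ell=\sup|\prt_xa|$. For
$z\in B$ and $\tau\in[0,T]$, Picard iteration gives a unique solution
$\Phi=\Phi^\tau(z,\theta)\in B$ of
\begin{equation}\label{ode}
\Phi_r=z_r+\int_\tau^r a_\theta(\Phi_v)\,\df v,\qquad r\in[0,T].
\end{equation}

\begin{lem}\label{flow}
For $i+j\leq3$, $j\leq2$, the Fr\'echet derivatives
$\prt_z^i\prt_\theta^j\Phi$ exist and are continuous in $(\tau,z,\theta)$. If
$i+j\geq1$, then $\|\prt_z^i\prt_\theta^j\Phi\|\leq C(1+\|z\|)^j$.
\end{lem}

\begin{proof}
By Gronwall's lemma, $\Phi$ is continuous in $(\tau,z,\theta)$ and
$\|\Phi\|\leq C(1+\|z\|)$. The operator
$(K\xi)_r=\int_\tau^r\prt_xa_\theta(\Phi_v)\xi_v\,\df v$ satisfies
$\|K^n\|\leq(\ell T)^n/n!$, so $\|(I-K)^{-1}\|\leq e^{\ell T}$. Both $a$ and
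$\prt_xa$ are jointly $C^2$, so they induce $C^2$ maps $B\times\Theta\to B$. By
the implicit function theorem $\Phi$ is $C^2$ in $(z,\theta)$. Hence so are $K$
and $\prt_z\Phi=(I-K)^{-1}$. By Schwarz's theorem, the listed derivatives exist
in any order.

Differentiating \eqref{ode} shows that each of them, apart from $\Phi$ and
$\prt_z\Phi$, is $(I-K)^{-1}$ applied to a finite sum of terms
\[
\int_\tau^{\,\cdot}(\prt_x^k\prt_\theta^la_\theta)(\Phi_v)\,
W^1_v\cdots W^k_v\,\df v,\qquad k+l\leq3,\quad l\leq j.
\]
Here $W^1,\dots,W^k$ are derivatives of $\Phi$ of lower positive order, with
$j-l$ differentiations in $\theta$ in total. If $k\geq1$, the coefficient is
bounded. If $k=0$, then $l=j\geq1$ and it is at most $C(1+\|z\|)$ by
\eqref{growth}. Induction on $i+j$ gives the bound and the continuity.
\end{proof}

For $0<t\leq T$, the solutions of \eqref{sde} with $X_0=x$ and with $Y_t=y$ are
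\[
X=\Phi^0(x+Z,\theta),\qquad Y=\Phi^t(y+Z-Z_t,\theta).
\]
For $s\leq t$ put
\begin{equation}\label{UJ}
U_s=Y_s-X_s,\qquad
J_s=\prt_yY_s=\exp\Bigl(-\int_s^t\prt_xa_\theta(Y_v)\,\df v\Bigr)
\in[e^{-\ell t},e^{\ell t}].
\end{equation}

As in \cite{Iv}, let $0<u_1<u_0$, and let $\varrho\geq0$ be any $C^2$ function
equal to $u^2$ for $|u|\leq u_1$ and to $0$ for $|u|\geq u_0$. Take an integer
$m$ with $2m>C_0+2$ and set
\[
w=\varrho^m,\qquad S_t=\sum w(u),\qquad
h(u)=\frac{w(u)\sigma(u)}{S_t+w(u)},
\]
with $h(u)=0$ for $u=0$ and for $|u|\geq u_0$. By \textbf{H}(iv), for every $q$,
\[
\P(S_t<\eps^{2m})\leq\exp\bigl(-t\mu(\{\eps\leq|u|\leq u_1\})\bigr)=O(\eps^q),
\qquad\eps\to0 .
\]
So $S_t>0$ a.s.\ and $1/S_t$ has all moments. Integrating the first bound in
\textbf{H}(iii) gives $\sigma(u)\leq C|u|^{-C_0}$. Hence
$(w\sigma)^{(j)}(u)=O(|u|^{2m-C_0-j})\to0$ as $u\to0$ for $j\leq2$. Therefore
\begin{equation}\label{h}
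h\in C^2(\R),\qquad |h|+|h'|+|h''|\leq C(1+1/S_t)^3 .
\end{equation}

The next identity is the main point of the proof.

\begin{prop}\label{key}
For every measurable functional $F\geq0$ and every Borel function $f\geq0$,
\begin{equation}\label{pi}
\E f(X_t)F=\int_\R f(y)\,\pi_y(F)\,\df y,\qquad\text{where}\quad
\pi_y(F)=\E\int_0^tF^{s,U_s}\,h(U_s)J_s\,\df s .
\end{equation}
\end{prop}

\begin{proof}
Insert $1=\sum w(u)/S_t$ and apply \eqref{mecke}:
\[
\E f(X_t)F=\E\int_0^t\!\int_\R f(X_t^{s,u})\,F^{s,u}\,h(u)\,\df u\,\df s .
\]
On $[s,t]$ the path $X^{s,u}$ solves \eqref{sde} with the original noise,
starting from $X_s+u$. Two solutions which agree at one time agree on the whole
interval. So $X_t^{s,u}=y$ if and only if $u=U_s$. By \eqref{UJ}, the map
$y\mapsto U_s$ is a diffeomorphism of $\R$ with derivative $J_s$. Substitute
$u=U_s$.
\end{proof}

We now define the weights, taking $T=t$. Let $\chi=-(\varrho\sigma)'/\sigma$ for
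$0<|u|<u_0$ and $\chi=0$ elsewhere. Put
\[
V^1=\sum\varrho(u)\one_{[s,t]},\qquad
V^2=\sum(\varrho\varrho')(u)\one_{[s,t]},\qquad
M=\int_0^t\!\int_\R\chi(u)\,\tilde\nu(\df s,\df u),
\]
and $\Lambda=(Z,V^1,V^2,M)\in B^3\times\R$. Then
$\Lambda^{s,u}=\Lambda+\lambda_s(u)$, where
\[
\lambda_s(u)=\bigl(u\one_{[s,t]},\ \varrho(u)\one_{[s,t]},\
(\varrho\varrho')(u)\one_{[s,t]},\ \chi(u)\bigr).
\]
By \textbf{H}(iii), $\|\lambda_s(u)\|\leq C|u|$, and $\lambda_s$ is $C^1$ on
$\R\setminus\{0\}$ with $\|\lambda_s'\|\leq C$. In particular $M$, like
$\sum\varrho(u)$, has all moments.

\begin{dfn}\label{D}
Let $F=\varphi(\Lambda)$, where $\varphi$ is $C^1$ on an open set which a.s.\
contains all the points $\Lambda^{s,u}$. Put
\[
\dif\Lambda=\sum\varrho(u)\lambda_s'(u),\qquad
\dif F=\varphi'(\Lambda)\,\dif\Lambda,\qquad \delta(F)=MF-\dif F .
\]
\end{dfn}

With dots for derivatives in $\theta$, the weights are
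\begin{equation}\label{Xi}
\begin{gathered}
\Xi_t^1=\delta(\Gamma_1),\qquad \Xi_t^2=\delta(\Gamma_2),\qquad\text{where}\\
\Gamma_0=\frac{\dot X_t^2}{\dif X_t},\qquad
\Gamma_1=\frac{\dot X_t}{\dif X_t},\qquad
\Gamma_2=\frac{\delta(\Gamma_0)+\ddot X_t}{\dif X_t}.
\end{gathered}
\end{equation}

\begin{rem}
As in \cite{Iv,IK}, $\dif$ is the derivative along the flow that moves each jump
size $u$ with velocity $\varrho(u)$. In those papers the chain rule and the
formulas $\delta(1)=M$, $\delta(F)=\delta(1)F-\dif F$ are derived from an $L_2$
construction and then used to compute the weights. We take these rules as the
definition, so the weights are the same. (In the expanded form of
\cite[(21)]{Iv}, the term $\dif\ddot X_t/\dif X_t$ should carry a minus sign.)
\end{rem}

To estimate the weights, put
\[
N=1+|x|+\|Z\|,\qquad R=1+|M|+\sum\varrho(u)+1/S_t .
\]
Since $N\in L_{2+\kappa}$ and $R$ has all moments, $N^2R^n\in L_\gamma$ for all
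$n$ and all $\gamma<1+\kappa/2$.

\begin{lem}\label{weights}
Each $\Gamma_i$ has the form $\varphi_i(\Lambda)$ of Definition~\ref{D}, and
$u\mapsto\delta(\Gamma_i)^{s,u}$ is continuous. There is $n$ such that a.s., for
all $s\leq t$ and $|u|\leq u_0$,
\[
|\varphi_i(\Lambda^{s,u})|+\|\varphi_i'(\Lambda^{s,u})\|
+|\delta(\Gamma_i)^{s,u}|\leq CN^2R^n .
\]
For $i=1$ one may replace $N^2$ by $N$.
\end{lem}

\begin{proof}
With $\Phi=\Phi^0$ evaluated at $(x+Z,\theta)$, we have
\[
\dif X_t=\prt_z\Phi_t[V^1],\quad
\dif^2X_t=\prt_z^2\Phi_t[V^1,V^1]+\prt_z\Phi_t[V^2],\quad
\dif\dot X_t=\prt_z\prt_\theta\Phi_t[V^1].
\]
Solving the linear equation $\xi=V^1+K\xi$ gives
\[
\dif X_t=\sum\varrho(u)\exp\Bigl(\int_s^t\prt_xa_\theta(X_v)\,\df v\Bigr)
\geq S_t/C .
\]
Adding an atom cannot decrease $S_t$, so every $\Lambda^{s,u}$ lies in the open
set on which the expression $\prt_z\Phi_t[V^1]$ is positive.

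Each $\Gamma_i$ is a polynomial in $M$, $1/\dif X_t$, $\dif^2X_t$, $\dot X_t$,
$\dif\dot X_t$, $\ddot X_t$. These involve derivatives of $\Phi$ of order at
most two, so by Lemma~\ref{flow} they are $C^1$ functions of $\Lambda$ on that
set. Each monomial contains two differentiations in $\theta$ (one if $i=1$), and
differentiation in $\Lambda$ adds none. Also $|M|$, $1/\dif X_t$, $\|V^1\|$,
$\|V^2\|$, $\|\dif\Lambda\|$ are at most $CR$. Thus Lemma~\ref{flow} gives the
bound for $u=0$. The estimate is pathwise, and $N^{s,u}\leq CN$,
$R^{s,u}\leq CR$ for $|u|\leq u_0$, so it holds for these $u$ too. Finally,
$\Lambda^{s,u}$ and $(\dif\Lambda)^{s,u}=\dif\Lambda+\varrho(u)\lambda_s'(u)$
are continuous in $u$, including at $u=0$. Hence so is $\delta(\Gamma_i)^{s,u}$.
\end{proof}

\begin{lem}\label{ibp}
Let $F=\varphi(\Lambda)$ be as in Definition~\ref{D}. Suppose that
$|\varphi|+\|\varphi'\|\leq A$ at all points $\Lambda^{s,u}$ with $s\leq t$,
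$|u|\leq u_0$, where $A\in L_\gamma$ for some $\gamma>1$. Then $\E\delta(F)=0$.
\end{lem}

\begin{proof}
Define $M_\eps$ and $\dif_\eps\Lambda$ by keeping only $|u|>\eps$ in $M$ and in
$\dif\Lambda$. By \eqref{mecke},
\begin{align*}
\E M_\eps F&=\E\int_0^t\!\int_{\eps<|u|<u_0}
   (F^{s,u}-F)\,\chi(u)\sigma(u)\,\df u\,\df s,\\
\E\varphi'(\Lambda)\dif_\eps\Lambda&=\E\int_0^t\!\int_{\eps<|u|<u_0}
   (\prt_uF^{s,u})\,\varrho(u)\sigma(u)\,\df u\,\df s .
\end{align*}
The second integrand minus the first is
$\prt_u[(F^{s,u}-F)\varrho(u)\sigma(u)]$. Since $|F^{s,u}-F|\leq CA|u|$ and
$\varrho(\pm u_0)=0$, the two expectations differ by at most
$C\eps^3(\sigma(\eps)+\sigma(-\eps))$. This tends to zero along some sequence
$\eps\to0$, because $\int_{|u|<u_0}u^2\sigma(u)\,\df u<\infty$.

In every $L_q$, $q<\infty$, we have $\|\dif_\eps\Lambda-\dif\Lambda\|\to0$ by
dominated convergence. Also $M_\eps\to M$ in $L_q$, since $M_\eps$ is the
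conditional expectation of $M$ given the atoms with $|u|>\eps$. H\"older's
inequality now gives $\E MF=\E\dif F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{The density.} By Proposition~\ref{key}, $X_t$ has the density
$p_t^\theta(x,y)=\pi_y(1)$; this is formula \eqref{density}. Let $x,y$ be
bounded and $0<t_0\leq t\leq T$. By Lemma~\ref{flow},
$|\prt_\theta^jU_s|+|\prt_\theta^jJ_s|\leq C(1+\|Z\|)^j$ for $j=1,2$. Together
with \eqref{UJ} and \eqref{h}, this gives
\[
\bigl|\prt_\theta^j\bigl(h(U_s)J_s\bigr)\bigr|
\leq C(1+1/S_{t_0})^3(1+\|Z\|)^2,\qquad j=0,1,2,
\]
and the right side is integrable. At any given $t$, the processes $Z$ and $S$
are a.s.\ continuous. So, by Lemma~\ref{flow}, the function
$\one_{s\leq t}\,\prt_\theta^j(h(U_s)J_s)$ is continuous at any given
$(t,x,y,\theta)$ for almost all $(s,\omega)$. By dominated convergence, we may
differentiate \eqref{density} twice under the integral, and $p_t^\theta$,
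$\prt_\theta p_t^\theta$, $\prt^2_{\theta\theta}p_t^\theta$ are jointly
continuous.

\emph{The bridge.} Fix $t=T$, $x$ and $\theta$. Let $F$ be a bounded continuous
function of the path $X\in\mathbb D([0,t])$, or one of $\Xi_t^1,\Xi_t^2$. By
Lemmas~\ref{flow} and~\ref{weights}, $F^{s,u}$ is continuous in $u$ and bounded
by $CN^2R^n$ on the support of $h$. Hence $\pi_y(|F|)$ is bounded in $y$,
formula \eqref{pi} holds for this $F$ and bounded $f$, and $\pi_y(F)$ is
continuous in $y$. If $p_t^\theta(x,y)>0$, it follows that
\begin{equation}\label{bridgeformula}
\E\bigl[F\bigm||X_t-y|\leq\eps\bigr]
=\frac{\int_{y-\eps}^{y+\eps}\pi_v(F)\,\df v}
      {\int_{y-\eps}^{y+\eps}\pi_v(1)\,\df v}
\longrightarrow\frac{\pi_y(F)}{p_t^\theta(x,y)} .
\end{equation}
So the bridge exists: it is the law of $X^{s,U_s}$ under the probability measure
$h(U_s)J_s\,\df s\,\df\P/p_t^\theta(x,y)$. The weights are measurable functions
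of the path, because the atoms of $\nu$ are the jumps of $X$. Likewise, for all
but countably many $s$, the atoms of $\nu^{s,u}$ are the jumps of $X^{s,u}$.
Thus the weights are integrable under the bridge, and
\begin{equation}\label{gG}
\pi_y(\Xi_t^1)=g_t^\theta(x,y)\,p_t^\theta(x,y),\qquad
\pi_y(\Xi_t^2)=G_t^\theta(x,y)\,p_t^\theta(x,y).
\end{equation}
If $p_t^\theta(x,y)=0$, then $h(U_s)J_s=0$ for almost all $(s,\omega)$, so
\eqref{gG} holds in this case too.

\emph{The representation.} Let $f\in C^2(\R)$ with $f,f',f''$ bounded, and let
$\phi$ be $f$ or $f'$. By Lemmas~\ref{flow} and~\ref{weights}, we may apply
Lemma~\ref{ibp} to $\phi(X_t)\Gamma_i$. This gives
$\E\phi'(X_t)\Gamma_i\dif X_t=\E\phi(X_t)\delta(\Gamma_i)$. Since
$|\dot X_t|\leq CN$ and $|\ddot X_t|\leq CN^2$ uniformly in $\theta$, we obtain
\begin{equation}\label{test}
\begin{aligned}
\prt_\theta\E f(X_t)&=\E f'(X_t)\dot X_t=\E f(X_t)\Xi_t^1,\\
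\prt^2_{\theta\theta}\E f(X_t)
&=\E\bigl[f''(X_t)\dot X_t^2+f'(X_t)\ddot X_t\bigr]\\
&=\E f'(X_t)\bigl(\delta(\Gamma_0)+\ddot X_t\bigr)=\E f(X_t)\Xi_t^2 .
\end{aligned}
\end{equation}
For compactly supported $f$, the first step and \eqref{pi} turn this into
\[
\int_\R f(y)\,\prt_\theta^jp_t^\theta(x,y)\,\df y
=\int_\R f(y)\,\pi_y(\Xi_t^j)\,\df y,\qquad j=1,2 .
\]
Both $\prt_\theta^jp_t^\theta(x,y)$ and $\pi_y(\Xi_t^j)$ are continuous in $y$,
so they are equal for every $y$. With \eqref{gG}, this proves \eqref{rep}.
\end{proof}

\begin{proof}[Proof of Remark \ref{moments}]
Write $g$, $G$, $\prt_\theta g$ for the values at $(x,X_t)$. By \eqref{pi} and
\eqref{gG}, $g=\E[\Xi_t^1\mid X_t]$ and $G=\E[\Xi_t^2\mid X_t]$. Since
$\prt_\theta g=G-g^2$ a.s.\ and $|\Xi_t^j|\leq CN^jR^n$, the bound follows from
the inequalities of Jensen and H\"older.

For sharpness, take $a_\theta(x)=\theta x$ with $\Theta$ bounded. Then
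$X_t-xe^{\theta t}$ and $\dot X_t-txe^{\theta t}$ do not depend on $x$. Apply
the identity $\E f'(X_t)\dot X_t=\E f(X_t)g$ with
$f(y)=\arctan(y-xe^{\theta t})$. It gives $\E|g|\geq|x|/C$ for large $|x|$.
Taking $f=1$ in \eqref{test} gives $\E G=0$. Hence
$\E|\prt_\theta g|\geq\E g^2\geq x^2/C$ for large $|x|$, and Jensen's inequality
completes the proof.
\end{proof}

\end{document}
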